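\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{A Short Proof of the $T^{2/3}$ Regret Bound\\ for NeuralUCB with Feedback Solicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applications that choose an on-device neural network from user ratings must limit how often they ask for those ratings. Bai, Chen, Ren and Xu state that NeuralUCB, asking once every $T^{1/3}$ sessions, incurs regret plus solicitation cost $\cO(T^{2/3})$. Their proof imports the full regret analysis of NeuralUCB. This paper gives a short proof that quotes no result on bandits or on network training. The squared losses of the solicited sessions sum to at most a multiple of a log-determinant, every other session is distributed like the next solicited one, and the Cauchy--Schwarz inequality finishes the argument. The proof covers deep ReLU networks of polynomial width trained by gradient descent, and the factor hidden in $\cO(\cdot)$ is the one hidden in the original statement. That statement needs one correction, since it is false when contexts may follow the solicitation period. We prove it for the original schedule with i.i.d.\ contexts, and for arbitrary contexts when solicitations of the same frequency are placed at random.
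\end{abstract}

\section{Introduction}
Phones and other Internet-of-Things devices can store several deep neural networks (DNNs) for one task. Which of them gives the best Quality of Experience (QoE) depends on the user and the situation, and can be learned only by asking. Bai, Chen, Ren and Xu \cite{bai} select the DNN with the bandit algorithm NeuralUCB \cite{zhou}. Their feedback solicitation scheme (FSS) requests a rating once every $\lfloor T^{1/3}\rfloor$ of the $T$ application sessions. Their main result \cite[Theorem 1]{bai} is that the \emph{m-regret}, which adds the cost of the requests to the learning regret, is $\cO(T^{2/3})$. This paper gives a simpler proof of that result.

\subsection{Motivations}
\subsubsection{Imported Analysis}
The argument in \cite{bai} quotes both the regret theorem of \cite{zhou} and a per-session estimate from its proof. These rest on further lemmas, on linear bandit theory, and on the theory of training overparameterized networks.

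\subsubsection{Unrated Sessions}
The argument takes the largest confidence width in each solicitation period and sums these widths as in ordinary NeuralUCB. That summation is valid only for contexts that enter the design matrix, and the widest context of a period need not be the solicited one.

\subsubsection{Training Loss}
The guarantee of \cite{zhou} concerns a loss with a ridge penalty. The training routine printed in \cite{bai} has none.

\subsection{Challenges and Contributions}
The \textbf{first} challenge is to control sessions that are never rated. The \textbf{second} is to control a trained network without a convergence theory. The \textbf{third} is to determine when the theorem holds, since \cite{bai} lists no hypotheses. Our contributions answer them in order.

1) We compare each session in distribution with the next solicited one. This takes a few lines and uses no confidence widths.

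2) We prove the bound for the solicited sessions directly. Training is described by one scalar polynomial, which handles the loss of \cite{bai} and that of \cite{zhou} together. The only property of the network that this needs is proved as well.

3) We show that periodic solicitation can have linear regret on alternating contexts. Some condition must therefore be added, and we prove the theorem when either the contexts are i.i.d.\ or the schedule is random.

Section~\ref{sec:related} credits the techniques we use, Section~\ref{sec:model} fixes the model, and Section~\ref{sec:fss} states the results. Appendices~\ref{app:main}--\ref{app:net} contain the whole proof of the main theorem.

\section{Related Works}\label{sec:related}
\textbf{Limited Feedback.}
The closest reduction is due to Efroni et al.\ \cite{efroni}. For i.i.d.\ contexts they turn a bandit algorithm into a budgeted one by replaying a random earlier policy in unrated rounds. Our comparison is the same idea for FSS, which keeps the current policy. They also give a two-context example with linear regret, of which Proposition~\ref{prop:lower} is a periodic version. Wei et al.\ \cite{wei} note the same obstruction for periodic queries in linear models, and avoid it by asking about the most informative past round. Querying by coin flips comes from label efficient prediction \cite{cls}. Tucker et al.\ \cite{tucker} show that the exponent $2/3$ is optimal when ratings are costly, and Schur et al.\ \cite{schur} treat action-dependent costs.

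\textbf{Linear and Neural Bandits.}
Bounding squared regrets by a telescoping determinant goes back to Dani et al.\ \cite{dani}. The Gaussian mixture that controls the noise is that of Abbasi-Yadkori et al.\ \cite{abbasi}. Zhou et al.\ \cite{zhou} extended the linear analysis to wide networks, and we use their network and initialization.

\textbf{Wide Networks and Early Stopping.}
Wide networks behave like linear models in their initial gradients \cite{jacot}. Our proof of this fact counts sign changes as in Allen-Zhu et al.\ \cite{allenzhu} and conditions on the forward pass as in Arora et al.\ \cite{arora}. Viewing gradient descent as a polynomial filter, and early stopping as regularization, is classical \cite{yao}. What this paper adds is the short route through these techniques.

\section{NeuralUCB for On-Thing Inference}\label{sec:model}
\subsection{System Overview}
In session $t=1,\dots,T$, where $T\ge2$, the device sees contexts $\bm x_t=(x_{t,1},\dots,x_{t,M})$, one for each DNN, and selects a DNN $m_t$. The contexts are generated independently of the algorithm. As in \cite{zhou}, each is normalized to a unit vector in $\mathbb R^d$ with two equal halves.

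The rating is drawn afresh from a distribution that depends only on $x_{t,m_t}$. Its mean is $\mu(x_{t,m_t})\in[0,1]$, and its deviation $\xi$ from the mean satisfies $\E e^{s\xi}\le e^{\nu^2s^2/2}$ for all real $s$, where $\nu>0$. It is observed, at cost $\lambda$, only if $t$ lies in the set $\Q$ of solicited sessions. This set is fixed or drawn independently in advance. Against an oracle that knows $\mu$, the gap of session $t$ and the m-regret are
\begin{align*}
\Delta_t&=\max\nolimits_m\mu(x_{t,m})-\mu(x_{t,m_t})\in[0,1],\\
\tilde R_T&=\E\sum\nolimits_{t\le T}\Delta_t+\lambda\,\E|\Q|.
\end{align*}

\subsection{Learning the QoE Predictor}
\subsubsection{Network}
The predictor has depth $D\ge2$, even width $h$, and activation $\sigma(z)=\max\{z,0\}$:
\[
\hat r(x;\theta)=\sqrt h\,W_D\,\sigma(W_{D-1}\cdots\sigma(W_1x)).
\]
The initial parameter $\theta_0$ has $W_k=\operatorname{diag}(U_k,U_k)$ for $k<D$ and $W_D=(U_D,-U_D)$. The entries of the $U_k$ are independent, with law $\mathcal N(0,4/h)$ for $k<D$ and $\mathcal N(0,2/h)$ for $k=D$. We rescale the parameter and write
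\[
f(x;w)=\hat r(x;\theta_0+w/\sqrt h),\qquad \phi(x)=\nabla f(x;0).
\]
Gradients are taken in $w$ by backpropagation, with $\sigma'(0)=0$. By symmetry, $f(x;0)=0$.

\subsubsection{NeuralUCB}
Write $\|v\|_Z=\sqrt{v^\top Zv}$. The algorithm keeps a state $(w,Z)$, initially $(0,I)$, and selects the first DNN whose context maximizes
\[
u(x)=f(x;w)+\gamma\|\nabla f(x;w)\|_{Z^{-1}}.
\]
The state changes only after a solicited session. Let $y_l$ and $r_l$ be the selected context and the rating in the $l$-th such session. The algorithm adds $\nabla f(y_l;w)\nabla f(y_l;w)^\top$ to $Z$. It then recomputes $w$ by $J$ gradient steps of size $\eta$, starting from $0$ as in \cite{zhou}, on the loss
\[
\tfrac12\sum\nolimits_{i\le l}\big(f(y_i;w)-r_i\big)^2+\tfrac\rho2\|w\|^2 .
\]
Up to the scale of the learning rate, $\rho=0$ gives the routine of \cite{bai} and $\rho=1$ gives that of \cite{zhou}. We allow both.

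\subsubsection{Performance Guarantee}
Let $G$ be the Gram matrix of the $TM$ vectors $\phi(x_{t,m})$. Two numbers $S$ and $\Gamma$ measure the complexity of the QoE pattern.

\begin{assumption}\label{as}
With probability at least $1-1/T$ over $\theta_0$ and the contexts, $\log\det(I+G)\le\Gamma$, and some $w^*$ with $\|w^*\|\le S$ satisfies $\mu(x)=\langle\phi(x),w^*\rangle$ at all $TM$ contexts.
\end{assumption}

\noindent\textbf{Remark on Assumption~\ref{as}.}
The hypotheses of \cite{zhou}, on which \cite{bai} relies, imply this assumption. They concern the neural tangent kernel matrix $H$, the infinite-width limit of $G$. An entry of $G$ is within $\epsilon$ of its limit with probability $1-\delta$ once $h\ge\operatorname{poly}(1/\epsilon,\log(1/\delta))$ \cite[Theorem 3.1]{arora}. With $\bm\mu$ the vector of means, the hypotheses are $H\succeq\lambda_0I\succ0$ and $2\bm\mu^\top H^{-1}\bm\mu\le S^2$.

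For $h\ge\operatorname{poly}(T,M,1/\lambda_0)$ we thus have $H/2\preceq G\preceq2H$ with the required probability. The least-norm $w^*$ then has $\|w^*\|^2=\bm\mu^\top G^{-1}\bm\mu\le S^2$, and we may take
\[
\Gamma=2\log\det(I+H)=2\tilde d\log(1+TM),
\]
where $\tilde d$ is the effective dimension of \cite{zhou}. If the contexts repeat within a fixed finite set with nonsingular kernel matrix, the same reasoning gives $S=\cO(1)$ and $\Gamma=\cO(\log T)$.

\medskip
The first lemma says that the gradient of a wide network hardly moves.

\begin{lemma}[Stable gradients]\label{lem:net}
There is $C=C(d,D)$ such that, for each context $x$, the following holds with probability at least $1-C/h$. We have $\|\phi(x)\|\le C$ and, for all $\|w\|\le\sqrt h$,
\[
\|\nabla f(x;w)-\phi(x)\|\le C(1+\|w\|)\,h^{-1/6}\log h .
\]
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:net}.\end{proof}

The parameters of NeuralUCB are chosen so that
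\begin{equation}\label{eq:par}
\begin{gathered}
\gamma\ge1+S+3\nu\sqrt{\Gamma+2\log T},\\
h\ge\operatorname{poly}(T,M,\gamma),\qquad \eta\le1/(1+C^2T),\\
\eta J\ge1,\qquad\text{and }\ \eta J\le2\ \text{ if }\rho=0 .
\end{gathered}
\end{equation}
The polynomial depends only on $d$ and $D$, which we treat as constants.

\begin{lemma}[Solicited sessions]\label{lem:sol}
Under Assumption~\ref{as} and \eqref{eq:par},
\[
\E\sum\nolimits_{t\in\Q}\Delta_t^2\le8\gamma^2\Gamma+5 .
\]
\end{lemma}
\begin{proof}Given in Appendix~\ref{app:sol}.\end{proof}

This bound does not depend on the number or the positions of the solicitations, so it serves every schedule below.

\section{Feedback Solicitation}\label{sec:fss}
\subsection{Known Time Horizon}
Let $B=\lfloor T^{1/3}\rfloor$ and $L=\lceil T/B\rceil$. FSS solicits the $L$ sessions $1,B+1,2B+1,\dots$. \emph{Randomized FSS} solicits each session independently with probability $1/B$.

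\begin{theorem}[m-regret under FSS]\label{thm:main}
Let Assumption~\ref{as} and \eqref{eq:par} hold. Run NeuralUCB either
\begin{itemize}
\item[(a)] with FSS, on i.i.d.\ $\bm x_1,\dots,\bm x_T$, or
\item[(b)] with randomized FSS, on arbitrary contexts.
\end{itemize}
Then
\[
\tilde R_T\le\sqrt{8\gamma^2\Gamma+6}\;T^{2/3}+\lambda L .
\]
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:main}.\end{proof}

This is $\cO(T^{2/3})$ in the sense of \cite{bai}. For the smallest admissible $\gamma$, the factor $\gamma\sqrt\Gamma$ has the order of the coefficient of $\sqrt T$ in the expected regret bound of \cite{zhou}. It consists of $S$, $\tilde d$ and logarithms, all of which \cite{bai} suppresses when quoting that bound as $\cO(\sqrt T)$. Like the bound of \cite{zhou}, the theorem is informative only when $S$ and $\tilde d$ are small; see \cite{deb}.

No factor is lost in passing from NeuralUCB to FSS. Let $R_L$ be the regret of the same algorithm over $L$ sessions that are all solicited. In case (a), Appendix~\ref{app:main} also gives
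\begin{equation}\label{eq:box}
\tilde R_T\le B(1+R_L)+\lambda L
\end{equation}
for any network, initialization and parameters. Hence $\tilde R_T=\cO(T^{2/3})$ holds in whatever sense $R_L=\cO(\sqrt L)$ does.

The remaining combination, a periodic schedule with arbitrary contexts, is not excluded in \cite{bai}. There the claim fails for every algorithm.

\begin{proposition}[Periodic contexts]\label{prop:lower}
Let $B$ be even. For every selection rule run with FSS, there is an instance with two DNNs and four contexts, with $S=\cO(1)$ and $\Gamma=\cO(\log T)$, on which $\tilde R_T\ge\lfloor T/2\rfloor/4$.
\end{proposition}
\begin{proof}Given in Appendix~\ref{app:lower}.\end{proof}

\subsection{Unknown Time Horizon}
The variant FSS-UT of \cite{bai} has a parameter $\alpha\in[0,1)$ and makes its $l$-th solicitation in session $\lceil l^{1/(1-\alpha)}\rceil$. The same proof recovers its guarantee \cite[Theorem 2]{bai}.

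\begin{theorem}[m-regret under FSS-UT]\label{thm:ut}
Let Assumption~\ref{as} and \eqref{eq:par} hold, and fix $\alpha$. On i.i.d.\ contexts, NeuralUCB with FSS-UT has
\[
\tilde R_T=\cO\big(\sqrt{\gamma^2\Gamma+1}\;T^{(1+\alpha)/2}+\lambda T^{1-\alpha}\big).
\]
\end{theorem}
\begin{proof}Given in Appendix~\ref{app:ut}.\end{proof}

Both exponents equal $2/3$ at $\alpha=1/3$. The schedule does not use $T$, although the parameters \eqref{eq:par} need an upper bound on it, as they do in \cite{zhou}.

\section{Conclusion}
The $T^{2/3}$ bound follows from one estimate on squared gaps, provided that the solicited sessions are representative of the others. I.i.d.\ contexts ensure this. When usage may follow a daily or weekly rhythm, placing the surveys at random ensures it at no extra expected cost. As in \cite{zhou}, the explicit bound requires a wide network. For the small networks in the experiments of \cite{bai}, only \eqref{eq:box} applies.

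\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We claim that, for $k=1,2$,
\begin{equation}\label{eq:transfer}
\E\sum\nolimits_{t\le T}\Delta_t^k\le B\Big(1+\E\sum\nolimits_{t\in\Q}\Delta_t^k\Big).
\end{equation}
In case (a), let $t^+$ be the first solicited session at or after $t$. Sessions $t$ and $t^+$ use the same $(\theta_0,w,Z)$, which is independent of their contexts. So $\Delta_t$ and $\Delta_{t^+}$ have the same law. Each solicited session is $t^+$ for at most $B$ values of $t$, and fewer than $B$ sessions follow the last one. This gives \eqref{eq:transfer}. In case (b), the event $t\in\Q$ has probability $1/B$ and is independent of $\Delta_t$, which gives \eqref{eq:transfer} again.

By Cauchy--Schwarz, \eqref{eq:transfer} and Lemma~\ref{lem:sol},
\[
\Big(\E\sum_{t\le T}\Delta_t\Big)^2\le T\,\E\sum_{t\le T}\Delta_t^2\le TB\,(8\gamma^2\Gamma+6).
\]
Since $TB\le T^{4/3}$ and $\E|\Q|\le L$, the theorem follows. In case (a) the solicited sessions form an ordinary run of length $L$, so \eqref{eq:transfer} with $k=1$ gives \eqref{eq:box}. \qed

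\section{Proof of Lemma~\ref{lem:sol}}\label{app:sol}
Put $\phi_l=\phi(y_l)$, $\xi_l=r_l-\mu(y_l)$, and
\[
A_l=\sum_{i\le l}\phi_i\phi_i^\top,\qquad V_l=I+A_l,\qquad N_l=\sum_{i\le l}\xi_i\phi_i .
\]

\noindent\textbf{Step 1: Noise.}
Condition on $\theta_0$, $\Q$ and the contexts. For each vector $v$, the process $\exp(\langle v,N_l\rangle/\nu-v^\top A_lv/2)$ is a supermartingale starting at $1$. So is its average over $v\sim\mathcal N(0,I)$, which equals
\[
(\det V_l)^{-1/2}\exp\big(\|N_l\|^2_{V_l^{-1}}/(2\nu^2)\big).
\]
By the maximal inequality, this stays below $T$ except with probability $1/T$. Three more events fail with probability at most $1/T$ each: that of Assumption~\ref{as}, that of Lemma~\ref{lem:net} at all contexts (as $h\ge CT^2M$), and $\max_l|\xi_l|\le\nu T$ (by Chebyshev's inequality). The four failures contribute at most $4$ to the expectation, so assume that none occurs. Then $\log\det V_l\le\log\det(I+G)\le\Gamma$, and
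\begin{equation}\label{eq:noise}
\|N_l\|_{V_l^{-1}}\le\nu\sqrt{\Gamma+2\log T}\quad\text{for all }l.
\end{equation}

\noindent\textbf{Step 2: Training.}
Write $o(1)$ for any term of norm at most $\operatorname{poly}(T,\gamma)h^{-\kappa}$, with $\kappa>0$ an absolute constant. The width in \eqref{eq:par} is chosen to make the terms of this kind below at most $1$. Note that $\nu\le\gamma$.

On the ball $\|w\|\le2CT(1+\nu T)+2$, Lemma~\ref{lem:net} gives
\begin{equation}\label{eq:lin}
\begin{aligned}
\nabla f(x;w)&=\phi(x)+o(1),\\
f(x;w)&=\langle\phi(x),w\rangle+o(1)
\end{aligned}
\end{equation}
at every context. The second line is the integral of the first along the segment from $0$ to $w$. (On that segment the pre-activations are piecewise polynomial, so the chain rule holds at all but finitely many points.)

Fix $l$ and drop it from the notation. Let
\begin{gather*}
c=\sum\nolimits_{i\le l}r_i\phi_i=Aw^*+N,\qquad K=I-\eta(A+\rho I),\\
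q(a)=\eta\sum\nolimits_{j=0}^{J-1}\big(1-\eta(a+\rho)\big)^j .
\end{gather*}
We have $\|c\|\le CT(1+\nu T)$. By \eqref{eq:par}, $K\succeq0$ and $\eta\sum_{j<J}\|K\|^j\le q(0)\le2$. By \eqref{eq:lin}, a gradient step from a point of the ball is
\[
w\mapsto Kw+\eta\,(c+o(1)).
\]
Unrolling this recursion shows inductively that each iterate has norm at most $2(\|c\|+1)$, and so stays in the ball. It also shows that training returns $\hat w+o(1)$, where $\hat w=q(A)c$.

Let $a$ be an eigenvalue of $A$ and $s=a+\rho$. Then
\[
0\le1-sq(a)=(1-\eta s)^J\le e^{-s}\le1/(1+s).
\]
Hence $aq(a)\le1$ and $q(a)\ge1/(2+a)$, the latter also for $s=0$ because $\eta J\ge1$. Together with $q(a)\le2$, this gives
\[
(1+a)q(a)\le3,\qquad 0\le1-aq(a)\le\frac2{2+a}\le\frac1{\sqrt{1+a}} .
\]
Since $\hat w-w^*=q(A)N-(I-Aq(A))w^*$, we conclude from \eqref{eq:noise} and \eqref{eq:par} that
\begin{equation}\label{eq:conf}
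\|\hat w-w^*\|_V\le3\|N\|_{V^{-1}}+S\le\gamma .
\end{equation}

\noindent\textbf{Step 3: Optimism.}
By \eqref{eq:lin}, $Z=V+o(1)$. Both matrices dominate $I$, so $Z^{-1}=V^{-1}+o(1)$, and
\[
u(x)=\langle\phi(x),\hat w\rangle+\gamma\|\phi(x)\|_{V^{-1}}+o(1).
\]
By \eqref{eq:conf}, $u(x)-\mu(x)$ therefore lies between $0$ and $2\gamma\|\phi(x)\|_{V^{-1}}$, up to $o(1)$. Since $y_l$ maximizes $u$, the gap $\Delta$ of the $l$-th solicited session is at most $2\gamma s_l+o(1)$, where $s_l=\|\phi_l\|_{V_{l-1}^{-1}}$. As $\Delta\le1\le\gamma$,
\begin{align*}
\Delta^2&\le4\gamma^2\min\{1,s_l^2\}+o(1)\\
&\le8\gamma^2\log(1+s_l^2)+o(1).
\end{align*}
Finally, $1+s_l^2=\det V_l/\det V_{l-1}$. The sum over $l$ telescopes to at most $8\gamma^2\Gamma+o(1)\le8\gamma^2\Gamma+1$. \qed

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}
Constants here depend only on $d$ and $D$. The forward and backward passes are
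\begin{align*}
a_0&=x,& z_k&=W_ka_{k-1},& a_k&=\sigma(z_k),\\
b_D&=1,& v_k&=W_{k+1}^\top b_{k+1},& b_k&=\sigma'(z_k)\odot v_k,
\end{align*}
where $\odot$ is the entrywise product. The $k$-th block of $\nabla f$ is $b_ka_{k-1}^\top$.

\noindent\textbf{Step 1: Initialization.}
We show that at $w=0$, with probability $1-\cO(1/h)$, all $\|W_k\|$ are $\cO(1)$ and, for $k<D$,
\begin{align}
\#\{i:|z_{k,i}|\le h^{-5/6}\}&=\cO(h^{2/3}),\label{eq:few}\\
\|v_k\|_\infty&=\cO(h^{-1/2}\log h).\label{eq:flat}
\end{align}
The two halves of each vector agree up to sign, so in this step we work with one half, whose weights are the $U_k$.

A standard Gaussian $n\times n'$ matrix has norm at most $\sqrt n+\sqrt{n'}+s$ with probability at least $1-2e^{-s^2/2}$ \cite[Corollary 5.35]{vershynin}. Taking $s=\sqrt h$ bounds the weight matrices, and with them all the vectors above and $\phi(x)$, by $\cO(1)$.

Given the earlier layers, $z_k$ has i.i.d.\ $\mathcal N(0,4\|a_{k-1}\|^2/h)$ entries. Chebyshev's inequality and induction give $\|a_k\|=\Theta(1)$, and Gaussian tails give $\|a_k\|_\infty=\cO(h^{-1/2}\log h)$. Each entry is counted in \eqref{eq:few} with probability $\cO(h^{-1/3})$, so Chernoff's bound gives \eqref{eq:few}.

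For $v_{D-1}=U_D^\top$, \eqref{eq:flat} is a Gaussian tail bound. For $k<D-1$, let $P$ be the projection orthogonal to $a_k$. Then
\[
v_k=\frac{\langle z_{k+1},b_{k+1}\rangle}{\|a_k\|^2}\,a_k+(U_{k+1}P)^\top b_{k+1}.
\]
The first term is a bounded multiple of $a_k$. Given the other layers, $b_{k+1}$ is a function of $U_{k+1}a_k$, which is independent of $U_{k+1}P$. So the entries of the second term are conditionally centered Gaussians of variance at most $4\|b_{k+1}\|^2/h$. This proves \eqref{eq:flat}.

\noindent\textbf{Step 2: Perturbation.}
Let $\|w\|\le\sqrt h$ and $\tau=1+\|w\|$, and mark quantities at $w$ with a bar. Each weight matrix moves by at most $\tau/\sqrt h\le2$. Forward induction gives
\[
\|\bar a_k-a_k\|\le\|\bar z_k-z_k\|=\cO(\tau h^{-1/2}).
\]
An entry of $\sigma'(z_k)$ changes only if it is counted in \eqref{eq:few} or $z_{k,i}$ moves by at least $h^{-5/6}$. So $\cO(\tau^2h^{2/3})$ entries change, and by \eqref{eq:flat},
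\begin{align*}
\|\bar b_k-b_k\|&\le\|\bar v_k-v_k\|+\cO(\tau h^{1/3})\|v_k\|_\infty\\
&=\cO\big(\|\bar b_{k+1}-b_{k+1}\|+\tau h^{-1/6}\log h\big).
\end{align*}
By backward induction, every $b_k$, and hence every block $b_ka_{k-1}^\top$, moves by $\cO(\tau h^{-1/6}\log h)$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Take four pairwise nonparallel contexts. Their kernel matrix is nonsingular \cite[Section 4]{zhou}, so the remark on Assumption~\ref{as} gives the stated $S$ and $\Gamma$. Offer the first two contexts in odd sessions and the last two in even sessions. Consider two users, with means $(\frac12,\frac12,\frac34,\frac14)$ and $(\frac12,\frac12,\frac14,\frac34)$ and standard Gaussian noise.

FSS solicits only odd sessions, so the selections have the same law for both users. In each even session their expected gaps therefore add up to $\frac12$. One of the two has regret at least $\lfloor T/2\rfloor/4$. \qed

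The hypotheses of \cite{zhou} also forbid repeated contexts. To meet them, extend both mean functions by kernel interpolation and displace the $2T$ contexts slightly. As the displacement tends to zero, $S$ stays bounded, $H$ and the means converge, and the total variation distance between the two users' solicited ratings tends to zero. The regret thus remains linear.

\section{Proof of Theorem~\ref{thm:ut}}\label{app:ut}
Let $p=1/(1-\alpha)$. There are at most $T^{1-\alpha}$ solicitations. The distance from any of them to the next scheduled one is at most $1+p(T^{1-\alpha}+1)^{p-1}=\cO(T^\alpha)$. Case (a) of Appendix~\ref{app:main} applies with this bound in place of $B$. \qed

\end{document}
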